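\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sharp Maximum Load of Spatial Power of Two Choice Policies\\ under Uniform Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ users and $n$ servers be placed independently and uniformly at random in a square, with or without wrap-around. Under the \emph{Spatial Power of Two} (sPOT) policy, each user in turn joins the less loaded of its two nearest servers. Panigrahy, Basu, Towsley, Swami and Leung proved that the expected maximum load is $\Omega(\log n/\log\log n)$. We show that the maximum load is
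\[
\frac{\log n}{2\log 5}+\Theta\big((\log n)^{1/3}\big),
\]
both in expectation and with probability tending to one. We then show that, with probability $1-O((\log n)^{-1/3})$, it is exactly the smallest maximum load of any offline assignment of each user to one of its two nearest servers. Finally, we consider $k$-sPOT, in which a user samples two of its $k$ nearest servers. For every fixed $k$ we obtain the same two-term estimate with an explicit leading constant. For $k$ tending to infinity at most polylogarithmically we obtain the leading term.
\end{abstract}

\section{Introduction}\label{sec:intro}

When servers and users are spread over a geographic area, an allocation policy has two goals. It should keep each user close to its server, and it should keep the largest number of users at one server, the \emph{maximum load}, small.

Without geography, the second goal is the subject of the balls and bins model. If each of $n$ balls goes to one of $n$ bins at random, the maximum load is about $\log n/\log\log n$. If each ball goes to the less loaded of two random bins, it is $O(\log\log n)$ \cite{abku}. This improvement is called the \emph{Power of Two} (POT) benefit. It persists for randomly placed servers on a torus if a ball probes the servers nearest to two independent random points \cite{bcm}, but those servers are usually far apart. When the two bins are the ends of a random edge of a regular graph, the benefit depends on the degree \cite{kp}. On irregular graphs, the maximum load of the greedy rule can exceed the offline optimum by a factor of nearly $\log n$, while a different online rule comes within a factor $O(\log\log n)$ of it in expectation \cite{bpss}.

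Panigrahy et al.\ \cite{source} introduced \emph{spatial POT} (sPOT), in which a user compares its two nearest servers; see also the extended version \cite{journal}. For uniformly placed users and servers, they proved that the expected maximum load is $\Omega(\log n/\log\log n)$ \cite[Theorem 2]{source}. Their proof counts the users in the cells of the second order Voronoi diagram: if some cell holds $N^*$ users, then one of its two servers receives at least $N^*/2$ of them. They also proposed $k$-sPOT, which samples two of the $k$ nearest servers, and conjectured that it has no POT benefit for bounded $k$. We know of no sharper analysis of these policies under uniform placement. This leaves the following question. \emph{How large is the maximum load, and how much of it is due to the greedy rule rather than to the geometry?}

We answer this question for $n$ users and $n$ servers placed independently and uniformly in a square. Our contributions are as follows.
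\begin{enumerate}
\item Matching upper and lower bounds for sPOT.
\begin{itemize}
\item The maximum load is $\log n/(2\log5)+\Theta((\log n)^{1/3})$, in expectation and with probability tending to one (Theorem \ref{th:spot}). This raises the lower bound of \cite{source} by a factor of order $\log\log n$, and it determines the leading constant and the order of the second term.
\item With probability $1-O((\log n)^{-1/3})$, the maximum load equals $\lceil N^*/2\rceil$, where $N^*$ is the number of users in the most populated cell (Theorem \ref{th:opt}). On this event no rule that is restricted to the two nearest servers does better, even if it knows all users in advance.
\end{itemize}
\item Matching upper and lower bounds for $k$-sPOT, with probability tending to one.
\begin{itemize}
\item For fixed $k$, the maximum load is $\log n/\gamma_k+\Theta((\log n)^{1/3})$, where $\gamma_3=3\log5$ and $\gamma_k=2\log(2k^2-2k+1)$ for every other $k\ge2$ (Theorem \ref{th:fixed}). This is a sharp form of the conjecture in \cite{source}.
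\item If $k\to\infty$ and $k$ is at most a fixed power of $\log n$, the maximum load is asymptotic to $\log n/(2\log(k\min\{k,\log n\}))$ (Theorem \ref{th:grow}).
\end{itemize}
\end{enumerate}

Several ideas come from earlier work. Bounding the load from below by the number of users confined to a few servers is the argument of \cite{kp,source}. For the ordinary planar Poisson--Voronoi cell, the exponential rate $4$ in the tail of the area appears in the work of Hug, Reitzner and Schneider \cite{hrs}. Calka and Schreiber \cite{cs} showed that a cell of large inradius $r$ has area of order $r^{2/3}$ outside its inscribed disc. These two facts explain our constant $5=1+4$ and our exponent $1/3$, and we prove directly the versions that we need. Exponential potentials are a standard tool in balanced allocation \cite{ptw}. The main new step is the upper bound for the greedy rule, for which we sum such potentials over \emph{sets} of nearby servers.

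Section \ref{sec:tp} fixes the model and collects the tools. Section \ref{sec:spot} treats sPOT, Section \ref{sec:kspot} treats $k$-sPOT, and Section \ref{sec:con} concludes.

\section{Technical Preliminaries}\label{sec:tp}

Logarithms are natural, $n$ is assumed large, and we write
\[
b=(\log n)^{1/3}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on parameters that are held fixed, but not on $n$.

\subsection{Users and Servers}
Loads do not depend on the unit of length, so we take $\D$ to be a square of area $n$. All results hold both with and without wrap-around. We write $|x-y|$ for distance, $B(x,r)$ and $\bar B(x,r)$ for the open and closed discs, and $|A|$ for the area of a region or the size of a finite set.

The set $S$ of servers consists of $n$ independent uniform points of $\D$. The users are $n$ further independent uniform points, which arrive at times $1,\dots,n$.

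\subsection{User Allocation Policies}
We consider two policies from \cite{source}.
\begin{itemize}
\item {\bf $k$-sPOT:} A user draws two distinct servers uniformly from its $k$ nearest servers. We call these two servers its \emph{pair}. The user joins the one with the smaller current load.
\item {\bf sPOT:} This is the case $k=2$, in which the pair consists of the two nearest servers.
\end{itemize}
Ties in load may be broken by any rule, possibly randomized, that does not look at future users. Throughout, $k\ge2$ is at most a fixed power of $\log n$.

\subsection{Performance Metrics}
\begin{definition}
The load $L_s(t)$ is the number of users that have joined server $s$ by time $t$. The maximum load is $M=\max_{s}L_s(n)$.
\end{definition}
\begin{definition}
The offline optimum $\OPT$ is the smallest maximum load over all ways of assigning each user to a server of its pair.
\end{definition}
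Let $N_f$ be the number of users with pair $f$, and let $N^*=\max_f N_f$. Then
\begin{equation}\label{eq:trivial}
\lceil N^*/2\rceil\le\OPT\le M.
\end{equation}
For sPOT, $N_f$ is the number of users in the cell of $f$ in the second order Voronoi diagram, that is, in the set of points whose two nearest servers form $f$.

\subsection{Geometric Structures}
The \emph{candidate region} of a server $v$ is the compact set
\[
A_v=\{x\in\D:\ B(x,|x-v|)\text{ contains at most $k-1$ servers}\}.
\]
Up to a null set, it is the set of points that have $v$ among their $k$ nearest servers. Put $a_v=|A_v|$. Given $S$, the pairs of the users are independent and identically distributed, and the probability $p_{uv}$ of the pair $\{u,v\}$ satisfies
\begin{equation}\label{eq:rates}
np_{uv}=\frac{|A_u\cap A_v|}{\binom k2}\le\frac{a_u}{\binom k2},
\qquad
n\sum_{v\ne u}p_{uv}=\frac{(k-1)a_u}{\binom k2}.
\end{equation}
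Set $\rho=30\sqrt{k+\log n}$.

\begin{lemma}\label{lm:regular}
The following event $\G$ has probability at least $1-n^{-2}$: for all $x\in\D$ and $t\ge1$, the disc $B(x,\rho)$ contains at least $k+\log n$ servers, and $\bar B(x,t\rho)$ contains at most $8\pi t^2\rho^2$ servers. The same statement holds for users in place of servers.
\end{lemma}
\begin{proof}
Tile $\D$ by equal squares of area $a\in[100(k+\log n),400(k+\log n)]$. Their diameter is less than $\rho$. By the Chernoff bound, all tiles contain between $a/2$ and $2a$ points, except with probability $2ne^{-a/8}\le n^{-2}$. The disc $B(x,\rho)$ contains a tile, and the tiles meeting $\bar B(x,t\rho)$ have total area at most $4\pi t^2\rho^2$.
\end{proof}
On $\G$ we have $A_v\subset B(v,\rho)$ for every $v$. Hence $p_{uv}>0$ implies $|u-v|<2\rho$.

\subsection{Approximation of Convex Sets}
We use two classical results.
\begin{proposition}\label{prop:convex}
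There is an absolute constant $C$ such that the following hold for every closed planar disc $W$ of radius $r$ and every $0<t\le r$.
\begin{enumerate}
\item[(i)] {\rm\cite{bronshtein}} There is a family of at most $\exp(C\sqrt{r/t})$ compact convex subsets of $W$ such that every nonempty compact convex subset of $W$ is within Hausdorff distance $t$ of one of them.
\item[(ii)] {\rm\cite{bi}} Every nonempty compact $A\subset W$ has a subset $A'$ of at most $C\sqrt{r/t}$ points with $\conv A\subset\conv A'+\bar B(0,t)$.
\end{enumerate}
\end{proposition}
Part (ii) is usually stated as the existence of a polygon with $O(\sqrt{r/t})$ vertices within Hausdorff distance $t/2$ of $\conv A$. To get the form above, move each vertex to the nearest point of $\conv A$ and write that point as a convex combination of three points of $A$.

We also use that a convex set $P\subset W$ has perimeter at most $2\pi r$. The points of $P$ within distance $t$ of its boundary therefore have area at most $2\pi rt$, and $|P+\bar B(0,t)|\le|P|+3\pi rt$ for $t\le r$.

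\section{Spatial Power of Two Policy}\label{sec:spot}

We first bound the areas of the candidate regions, then construct a heavily loaded cluster of servers, and then localize the allocation process. These three steps are stated for general $k$ because Section \ref{sec:kspot} uses them again. In Sections \ref{sub:max} and \ref{sub:opt} we apply them to sPOT.

\subsection{Areas of the Candidate Regions}

\begin{lemma}\label{lm:area}
Fix $k$. There is a constant $C$ such that, with probability $1-O(e^{-b})$, the event $\G$ holds and
\begin{equation}\label{eq:area}
\sum_{v\in S}e^{4a_v}\le ne^{Cb}.
\end{equation}
\end{lemma}
\begin{proof}
The idea is that the convex hull of $A_v$, dilated by a factor $2$ about $v$, contains few servers, and most of them are near its boundary. Put $\delta=\rho^{-1/3}$, so that $\rho\delta=\sqrt{\rho/\delta}=\rho^{2/3}\le Cb$.

Condition on the position of one server $v$ and take it as the origin. Let $W$ be the planar disc $\bar B(0,2\rho)$. We define a map $\varphi:W\to\D$ and the \emph{type} $i$ of $v$. With wrap-around, $\varphi$ is the natural embedding and $i=0$. Without wrap-around, $i\in\{0,1,2\}$ is the number of sides of $\D$ within distance $2\rho$ of $v$, and $\varphi$ folds $W$ into $\D$ by reflection in these sides.

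In both cases $\varphi$ is piecewise isometric, is at most $2^i$-to-one and does not increase distances. On $\G$ it fixes the points of $A_v$. Let $\tilde S=\varphi^{-1}(S\setminus\{v\})$, and note that $0\notin\tilde S$. On $\G$,
\begin{equation}\label{eq:few}
B(x,|x|)\text{ contains at most $4k$ points of $\tilde S$, for every }x\in A_v.
\end{equation}

Let $\mathcal P$ be the family of Proposition \ref{prop:convex}(i) for $W$ with accuracy $\delta$. It has at most $e^{Cb}$ members. For $P\in\mathcal P$, let $\tau_P(y)$ be the distance from $y$ to $\mathbb R^2\setminus P$, and define
\[
g_P(y)=2\log\max\Big\{1,\frac{\tau_P(y)}{2\delta}\Big\},\qquad
\Gamma_P=\sum_{y\in\tilde S}g_P(y).
\]

\emph{Step 1: on $\G$, some $P\in\mathcal P$ has $4a_v\le|P|+Cb$ and $\Gamma_P\le Cb$.}
Let $Q=2\conv A_v\subset W$ and choose $P$ within Hausdorff distance $\delta$ of $Q$. Then $4a_v\le|Q|\le|P|+C\rho\delta$, which is the first inequality.

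Let $2\delta\le t\le2\rho$. By Proposition \ref{prop:convex}(ii), there are at most $C\sqrt{\rho/t}$ points $x_j\in A_v$ such that $Q'=2\conv\{x_j\}$ satisfies $Q\subset Q'+\bar B(0,t/4)$. If $y\in\tilde S$ and $\tau_P(y)>t$, then
\[
\bar B(y,t)\subset P\subset Q'+\bar B(0,3t/4).
\]
Comparing support functions gives $\bar B(y,t/4)\subset Q'$. So, for some $\varepsilon>0$, the point $(1+\varepsilon)y$ is a convex combination of the points $2x_j$. Taking inner products with $y\ne0$, we find $j$ with $2\langle x_j,y\rangle>|y|^2$. This says that $y\in B(x_j,|x_j|)$. By \eqref{eq:few}, there are at most $C\sqrt{\rho/t}$ such points $y$. Hence
\[
\Gamma_P=\int_{2\delta}^{2\rho}\big|\{y\in\tilde S:\tau_P(y)>t\}\big|\,\frac{2\,dt}{t}\le C\sqrt{\rho/\delta}\le Cb.
\]

\emph{Step 2: for each fixed $P\in\mathcal P$, we have $\E[e^{-\Gamma_P}\mid v]\le\exp(-2^{-i}|P|+Cb)$.}
The other $n-1$ servers are independent and uniform, so the expectation equals $(1-I/n)^{n-1}\le e^{1-I}$, where
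\[
I=\int_{\D}\Big(1-\exp\Big(-\sum_{y\in\varphi^{-1}(x)}g_P(y)\Big)\Big)dx\ \ge\ 2^{-i}\int_P\big(1-e^{-g_P(y)}\big)\,dy.
\]
The inequality holds because the first integrand is at least $1-e^{-g_P(y)}$ for each of the at most $2^i$ preimages $y$ of $x$. The claim now follows from
\[
\int_Pe^{-g_P(y)}\,dy=\int_0^1\big|\{y\in P:\tau_P(y)<2\delta/\sqrt u\}\big|\,du\le\int_0^1\frac{8\pi\rho\delta}{\sqrt u}\,du\le Cb.
\]

\emph{Step 3: summing over the servers.}
Steps 1 and 2 give
\[
\E\big[\mathbf 1_{\G}\exp(2^{-i}\cdot4a_v)\mid v\big]\le e^{Cb}\sum_{P\in\mathcal P}e^{2^{-i}|P|}\,\E[e^{-\Gamma_P}\mid v]\le e^{C'b}.
\]
The expected number of servers of type $i$ is at most $C\rho^in^{1-i/2}$. By Markov's inequality and Lemma \ref{lm:regular}, with probability $1-O(e^{-b})$ the event $\G$ holds and
\[
\sum_{v\text{ of type }i}\exp(2^{-i}\cdot4a_v)\le n^{1-i/2}e^{Cb},\qquad i=0,1,2.
\]
Raise this inequality to the power $2^i$. Since $2^i(1-i/2)\le1$, the servers of each type contribute at most $ne^{4Cb}$ to the left side of \eqref{eq:area}.
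\end{proof}

For fixed $k$, we call the placement $S$ \emph{good} if $\G$ and \eqref{eq:area} hold.

\subsection{A Heavily Loaded Cluster}

The lower bounds come from a few servers that lie close together in the middle of an otherwise empty disc.

\begin{lemma}\label{lm:lower}
Fix $2\le j\le k$. Put $\nu=\binom j2/\binom k2$ and $\gamma=j\log(1+4/\nu)$. There is $c>0$ such that, with probability at least $1-\exp(-e^{cb})$, some set of $j$ servers contains the pairs of at least $j(\log n/\gamma+cb)$ users.
\end{lemma}
\begin{proof}
We work in the \emph{Poisson model}, in which servers and users are independent Poisson processes of unit intensity. Each user carries an independent uniform pair of ranks from $\{1,\dots,k\}$, which specifies which of its nearest servers it draws. Conditioning on both processes having $n$ points recovers our model, and multiplies the probability of any event by at most $e^2n$.

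Consider a disc $B(0,3r)\subset\D$ with $r$ large, and put $\delta=r^{-1/3}$. Let $\mathcal A$ be the event that $B(0,1/r)$ contains exactly $j$ servers, called the cluster, and that $B(0,2r)$ contains no others. Then
\begin{equation}\label{eq:hole}
\Pr[\mathcal A]=\frac{(\pi/r^2)^j}{j!}\,e^{-4\pi r^2}.
\end{equation}
On $\mathcal A$, let $U$ be the set of points $x$ with $|x|\le r+\delta$ such that $B(x,|x|+1/r)$ contains no server outside the cluster. The $j$ nearest servers of a point of $U$ are those of the cluster. Also $U\supset B(0,r-1/r)$.

We show that $U$ is often appreciably larger than this disc. Let $r\le|x|\le r+\delta$. Take $y\in B(x,|x|+1/r)$ with $|y|\ge2r$, and let $\psi$ be the angle between $x$ and $y$. Then $|y|\le2r+3\delta$, and
\[
4r^2(1-\cos\psi)\le|y-x|^2-(|y|-|x|)^2\le(r+2\delta)^2-(r-\delta)^2\le9r\delta.
\]
So these points $y$ fill an area of at most $Cr\delta\sqrt{\delta/r}=C$. It follows that $\Pr[x\in U\mid\mathcal A]\ge c_1$ for an absolute constant $c_1>0$.

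Given $\mathcal A$, the fraction of the annulus $r\le|x|\le r+\delta$ covered by $U$ thus has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$. The annulus has area at least $2\pi r^{2/3}$, so for large $r$,
\begin{equation}\label{eq:excess}
\Pr\big[\,|U|\ge\pi r^2+c_1r^{2/3}\mid\mathcal A\,\big]\ge c_1/2.
\end{equation}

Let $m=\lceil j(\log n/\gamma+cb)\rceil$, with $c\in(0,1]$ to be chosen, and let $q=1+4/\nu$. Define $r$ and $\mu$ by
\[
\mu=\nu(\pi r^2+c_1r^{2/3})=m/q.
\]
Then $r=\Theta(\sqrt{\log n})$, uniformly in $c$. Given the servers, the number of users in $U$ whose two ranks are at most $j$ is Poisson with mean $\nu|U|$. The pairs of these users lie in the cluster. Call the disc \emph{successful} if $\mathcal A$ holds and there are at least $m$ such users. When $\mathcal A$ and the event in \eqref{eq:excess} hold, Stirling's formula bounds the conditional probability of success from below by
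\[
e^{-\mu}\frac{\mu^m}{m!}\ge\frac{q^{-m}e^{m-\mu}}{e\sqrt m}=\frac{q^{-m}}{e\sqrt m}\exp\big(4\pi r^2+4c_1r^{2/3}\big).
\]
Multiplying by \eqref{eq:hole} and \eqref{eq:excess}, we see that the disc is successful with probability at least
\[
(\log n)^{-C}\,n^{-1}\exp\big(4c_1r^{2/3}-\gamma cb\big)\ge n^{-1}e^{3cb},
\]
provided $c$ is small enough. Success depends only on the servers and marked users inside $B(0,3r)$, and $\D$ contains $\Omega(n/\log n)$ disjoint discs of this radius. The probability that none is successful is at most $\exp(-e^{2cb})$. Multiplying by $e^2n$ proves the lemma.
\end{proof}

\subsection{Truncated Loads}\label{sub:trunc}

In this subsection we fix a placement $S$ satisfying $\G$. For a server $s$, let
\[
V_s=\{v\in S:|v-s|\le2\rho\log n\},\qquad \bar a_s=\max_{v\in V_s}a_v,\qquad K=32\pi\rho^2\log^2n.
\]
Then $\log n\le|V_s|\le K$, and $K$ is at most a fixed power of $\log n$. Each server belongs to at most $K$ of the sets $V_s$. So, for fixed $k$ and good $S$,
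\begin{equation}\label{eq:areabar}
\sum_{s\in S}e^{4\bar a_s}\le K\sum_{v\in S}e^{4a_v}\le ne^{Cb}.
\end{equation}

To study whether $s$ reaches an integer load $\ell\in[1,\log n]$, we define for $v\in V_s$ a cap $\ell_v$ and a \emph{truncated load} $z_v$ by
\[
\ell_v=\max\Big\{0,\ \ell-\Big\lceil\frac{|v-s|}{2\rho}\Big\rceil\Big\},\qquad z_v(t)=\min\{L_v(t),\ell_v\}.
\]
The cap of $s$ is $\ell$, and all other caps are at most $\ell-1$. For $T\subset V_s$, write $z_T=\sum_{v\in T}z_v$. The next lemma shows that the truncated loads can be analyzed without reference to the servers outside $V_s$.

\begin{lemma}\label{lm:trunc}
The truncated loads have the following properties.
\begin{enumerate}
\item[(a)] A user either changes none of them or raises a single $z_u$ by one. In the second case its pair is $\{u,v\}\subset V_s$, and $z_u\le z_v$ just before it arrives.
\item[(b)] The largest truncated load never exceeds the second largest by more than one.
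\item[(c)] Let $2\le J\le|V_s|$ and $q\ge1$, and put $\Psi(t)=\sum_{T\subset V_s,\,|T|=J}q^{z_T(t)}$. Given the history up to time $t$, the expectation of $\Psi(t+1)$ is at most
\[
\Big(1+\frac{J(q-1)\bar a_s}{kn}\Big)\Psi(t).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose a user with pair $\{u,v\}$ raises $z_u$. Just before it arrives, $z_u=L_u\le\ell_u-1$ and $L_u\le L_v$. Since $\ell_u\ge1$ and $|u-v|<2\rho$, we have $v\in V_s$ and $\ell_v\ge\ell_u-1$. Hence $z_u\le\min\{L_v,\ell_v\}=z_v$.

(b) This holds at time $0$. By (a), whenever the maximum increases, another server is within one of the new maximum.

(c) Let $\Psi_u$ be the sum of the terms of $\Psi$ with $u\in T$. Raising $z_u$ increases $\Psi$ by $(q-1)\Psi_u$. If $z_u\le z_v$ then $\Psi_u\le\Psi_v$, as we see by replacing $u$ with $v$ in each set that contains $u$ but not $v$. By (a), a user with pair $\{u,v\}\subset V_s$ therefore increases $\Psi$ by at most $(q-1)(\Psi_u+\Psi_v)/2$, and other users leave it unchanged. By \eqref{eq:rates}, the expected increase is at most
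\[
\frac{q-1}{2}\sum_{u\in V_s}\Psi_u\sum_{v\ne u}p_{uv}\le\frac{(q-1)\bar a_s}{kn}\sum_{u\in V_s}\Psi_u=\frac{J(q-1)\bar a_s}{kn}\,\Psi.\qedhere
\]
\end{proof}

\subsection{Maximum Load of sPOT}\label{sub:max}

For the rest of this section $k=2$. Suppose that $\G$ holds and that a server $s$ first reaches load $\ell\le\log n$ at time $t_1$. Let $f=f(s,\ell)=\{s,v\}$ be the pair of the user arriving at that time. Let $t_0\le t_1$ be the last time at which the second and third largest truncated loads are equal. Such a time exists because all loads are zero at time $0$. Denote their common value at time $t_0$ by $h=h(s,\ell)$.

We will show that above level $h$ the server $s$ is fed by the single cell $f$, and that a large $h$ is unlikely.

\begin{lemma}\label{lm:structure}
In this situation the following hold.
\begin{enumerate}
\item[(a)] If $t_0=t_1$, then $h=\ell-1$.
\item[(b)] If $t_0<t_1$, then $z_f(t_0+1)\le2h+2$, and every user that raises $z_f$ at a time in $[t_0+2,t_1]$ has pair $f$.
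\item[(c)] We have $z_f(t_1)=2\ell-1$, and at least $2\ell-2h-3$ users with pair $f$ arrive after time $t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lm:trunc}(a) and the values of the caps, at time $t_1$ we have $z_s=\ell$ and $z_v=\ell-1$, and all other truncated loads are at most $\ell-1$. This gives (a) and the first part of (c). It also gives the second part of (c) when $t_0=t_1$, since then $2\ell-2h-3<0$.

Let $t_0<t_1$. At each time in $[t_0+1,t_1]$, there are two servers whose truncated loads are strictly larger than all the others. In one step, a third server can at most draw level with one of them. So these two servers are the same throughout the interval, and at time $t_1$ they are $s$ and $v$. By Lemma \ref{lm:trunc}(a), a user that raises $z_f$ at a time in $[t_0+2,t_1]$ must have pair $f$.

By Lemma \ref{lm:trunc}(b), any two truncated loads sum to at most $2h+1$ at time $t_0$. Hence $z_f(t_0+1)\le2h+2$. This proves (b), and (c) follows by subtraction.
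\end{proof}

\begin{lemma}\label{lm:tail}
For good $S$ and all integers $1\le\ell\le\log n$ and $h\ge0$,
\[
\Pr\big[\text{some server $s$ reaches load $\ell$ with }h(s,\ell)=h\mid S\big]\le ne^{Cb}\,25^{-\ell}\,(2/3)^h.
\]
\end{lemma}
\begin{proof}
Fix $s$ and a pair $f\subset V_s$ containing $s$. Let $\Psi$ be the sum in Lemma \ref{lm:trunc}(c) with $J=3$ and $q=11/3$, so that $J(q-1)/k=4$. Let $\sigma$ be the first time at which three truncated loads are at least $h$, with $\sigma=\infty$ if there is no such time. This is a stopping time.

Define $Z(t)=\Psi(t)$ for $t\le\sigma$. For $t>\sigma$, let $Z(t)=5Z(t-1)$ if the user arriving at time $t$ has pair $f$, and $Z(t)=Z(t-1)$ otherwise. Each step multiplies $Z$ by at most $1+4\bar a_s/n$ in conditional expectation. Up to time $\sigma$ this is Lemma \ref{lm:trunc}(c), and afterwards it follows from $np_f\le\bar a_s$. Hence
\[
\E[Z(n)\mid S]\le K^3e^{4\bar a_s}.
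\]

Suppose $s$ reaches load $\ell$ with $f(s,\ell)=f$ and $h(s,\ell)=h$. Then $\sigma\le t_0$, and Lemma \ref{lm:structure}(c) gives
\[
Z(n)\ge(11/3)^{3h}\,5^{2\ell-2h-3}\ge\frac{25^\ell\,(3/2)^h}{125},
\]
because $(11/3)^3/25=1331/675>3/2$. Apply Markov's inequality, sum over the at most $K$ choices of $f$, and sum over $s$ using \eqref{eq:areabar}. The factor $125K^4$ is absorbed in $e^{Cb}$.
\end{proof}

\begin{theorem}\label{th:spot}
Suppose $n$ users and $n$ servers are placed independently and uniformly on $\D$. There are constants $c,C>0$ such that under sPOT, with probability $1-O(e^{-b})$,
\[
\frac{\log n}{2\log5}+c(\log n)^{1/3}\ \le\ \OPT\ \le\ M\ \le\ \frac{\log n}{2\log5}+C(\log n)^{1/3}.
\]
The lower bound fails with probability at most $\exp(-e^{cb})$, which decays faster than any power of $n$. Moreover, $\E[M]=\log n/(2\log5)+\Theta((\log n)^{1/3})$.
\end{theorem}
\begin{proof}
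The lower bound is Lemma \ref{lm:lower} with $j=k=2$.

For the upper bound, sum Lemma \ref{lm:tail} over $h$. For good $S$ and $\ell\le\log n$, this gives $\Pr[M\ge\ell\mid S]\le3ne^{Cb}25^{-\ell}$. The right side is at most $3e^{-b}$ when $\ell=\lceil(\log n+(C+1)b)/\log25\rceil$. By Lemma \ref{lm:area}, $S$ is good with probability $1-O(e^{-b})$.

For the expectation, apply Lemma \ref{lm:regular} to both servers and users. It shows that $M\le8\pi\rho^2=O(\log n)$ except with probability $2n^{-2}$, and $M\le n$ always. The event on which the upper bound fails thus contributes $O(e^{-b}\log n+1/n)=o(1)$ to $\E[M]$. The failure of the lower bound likewise costs only $o(1)$.
\end{proof}

\begin{remark}
Sending each user to a single uniformly random server gives a maximum load of order $\log n/\log\log n$. By Theorem \ref{th:spot}, sPOT is worse than this by a factor of order $\log\log n$. The simulations in \cite{source} rank the two policies in the same order.
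\end{remark}

\subsection{Comparison with the Offline Optimum}\label{sub:opt}

We now show that both inequalities in \eqref{eq:trivial} are usually equalities. We first check that few cells come close to the largest count $N^*$.

\begin{lemma}\label{lm:near}
Fix $c_0>0$. There is a constant $C$ such that, for every placement $S$ satisfying $\G$ and every integer $j\ge0$,
\[
\sum_{f:\ np_f\ge c_0\log n}\Pr\big[N_f=N^*-j,\ N^*\le\log n\mid S\big]\le C^{j+1}.
\]
\end{lemma}
\begin{proof}
All probabilities are conditional on $S$. For $f$ in the sum and $0\le m\le\log n$,
\[
\frac{\Pr[N_f=m]}{\Pr[N_f=m+1]}=\frac{(m+1)(1-p_f)}{(n-m)p_f}\le C.
\]
Let $N'_f=\max_{f'\ne f}N_{f'}$. Given $N_f=m$, the other counts are multinomial with $n-m$ trials, so $N'_f$ is stochastically decreasing in $m$. Hence, if $m+j\le\log n$,
\begin{align*}
\Pr[N_f=m,\ N^*=m+j]&\le\Pr[N_f=m]\,\Pr[N'_f\le m+j\mid N_f=m]\\
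&\le C^{j+1}\Pr[N_f=m+j+1,\ N'_f\le m+j].
\end{align*}
The last event says that $f$ is the unique most frequent pair and has count $m+j+1$. These events are disjoint for different $(f,m)$, so their probabilities sum to at most one.
\end{proof}

\begin{theorem}\label{th:opt}
Suppose $n$ users and $n$ servers are placed independently and uniformly on $\D$. Under sPOT,
\[
\Pr\big[M=\OPT=\lceil N^*/2\rceil\big]=1-O\big((\log n)^{-1/3}\big).
\]
\end{theorem}
\begin{proof}
Put $\ell_0=\log n/\log25$ and $H=\lceil C_1b\rceil$. For large constants $C_1,C_2$ and a small constant $c_0$, with probability $1-O(e^{-b})$ the placement is good and the following hold.
\begin{enumerate}
\item[(i)] $\ell_0\le M\le\log n$, and $h(s,\ell)<H$ whenever a server $s$ reaches a load $\ell\in[\ell_0,\log n]$.
\item[(ii)] Every region $A_v$ contains at most $2\ell_0+C_2b$ users.
\item[(iii)] Every pair $f$ with $N_f\ge\frac12\log n$ has $np_f\ge c_0\log n$.
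\end{enumerate}
Indeed, (i) follows from Theorem \ref{th:spot} and from Lemma \ref{lm:tail} summed over $\ell\ge\ell_0$ and $h\ge H$. Given $S$, the Chernoff bound shows that $A_v$ contains at least $y$ users with probability at most $e^{4a_v}5^{-y}$. Since $5^{2\ell_0}=n$, (ii) follows from \eqref{eq:area}. Finally, a pair with $np_f<c_0\log n$ has $N_f\ge\frac12\log n$ with probability at most $(2ec_0)^{(\log n)/2}\le n^{-3}$, which gives (iii).

For a pair $f$, let $X_f$ be the number of users whose pair shares exactly one server with $f$. Call such a user \emph{early} if at most $2H$ users with pair $f$ arrive before it, and let $Y_f$ be the number of early users. Call $f$ \emph{$j$-critical} if
\[
N_f=N^*-j,\qquad \tfrac12\log n\le N_f\le N^*\le\log n,\qquad np_f\ge c_0\log n,\qquad X_f\le C_3b,
\]
where $C_3=4C_1+2C_2+1$. Whether $f$ is $j$-critical depends only on $S$ and the counts $(N_{f'})_{f'}$.

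\emph{Step 1: if $S$ is good, (i)--(iii) hold and $M>\lceil N^*/2\rceil$, then for some $j\ge0$ there is a $j$-critical pair with $Y_f\ge j+1$.}
Take a server $s$ with final load $M$. Let $f=\{s,v\}$, $t_0$, $t_1$ and $h$ be as in Lemma \ref{lm:structure} with $\ell=M$, and put $j=N^*-N_f$. Since $h<H$, part (c) of that lemma gives $N_f\ge2\ell_0-2H-1$. By (ii), $N^*\le2\ell_0+C_2b$ and
\[
X_f\le2(2\ell_0+C_2b-N_f)\le C_3b.
\]
As $2\ell_0/\log n=1/\log5\in(\frac12,1)$, these bounds and (iii) show that $f$ is $j$-critical.

Since $h<M-1$, Lemma \ref{lm:structure} gives $t_0<t_1$ and $z_f(t_0+1)\le2H$. The caps of $s$ and $v$ are $M$ and $M-1$, and both exceed $2H$. So the true loads also satisfy $L_s(t_0+1)+L_v(t_0+1)\le2H$. In particular, at most $2H$ users with pair $f$ have arrived by time $t_0+1$. By Lemma \ref{lm:structure}(b), every user that raises $z_f$ up to time $t_1$ therefore has pair $f$ or is early. Hence
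\[
N_f+Y_f\ge z_f(t_1)=2M-1\ge N^*+1,
\]
that is, $Y_f\ge j+1$.

\emph{Step 2: such a pair is unlikely to exist.}
Condition on a good $S$ and on all the counts. The sequence of pairs is then a uniformly random arrangement, and $Y_f$ is a function of this sequence. Let $f$ be $j$-critical and put $i=j+1$. If $i>X_f$, then $Y_f<i$. Otherwise, fix $i$ of the $X_f$ users and consider their order of arrival together with the $N_f$ users with pair $f$. They are all early exactly when they all lie in the first $2H+i$ positions of this order. So the conditional probability that $Y_f\ge i$ is at most
\[
\binom{X_f}{i}\frac{\binom{2H+i}{i}}{\binom{N_f+i}{i}}\le\Big(\frac{X_f(2H+X_f)}{N_f}\Big)^i\le\Big(\frac{Cb^2}{\log n}\Big)^i=\Big(\frac Cb\Big)^{j+1}.
\]
By Lemma \ref{lm:near}, the expected number of $j$-critical pairs given $S$ is at most $C^{j+1}$. Therefore
\[
\Pr\big[M>\lceil N^*/2\rceil\big]\le O(e^{-b})+\sum_{j\ge0}\Big(\frac{C'}{b}\Big)^{j+1}=O(1/b).
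\]
Together with \eqref{eq:trivial}, this proves the theorem.
\end{proof}

\section{Candidate Set Based sPOT}\label{sec:kspot}

For $k>2$, Lemma \ref{lm:lower} gives one lower bound for each cluster size $j$. We show that for fixed $k$ the best of these is sharp, and we then let $k$ grow.

\subsection{A Potential for Clusters of Different Sizes}

We add up potentials over sets of several sizes. The weights are chosen so that the users who enter a set from outside have a negligible effect.

\begin{lemma}\label{lm:potential}
Let $S$ satisfy $\G$. Let $s\in S$ and $\theta>0$, and let $2\le J\le\log n$ and $1\le\ell\le\log n$ be integers. Put $w=\bar a_s/\binom k2$, $\beta=2Ke^\theta$ and
\[
\Lambda=w\cdot\max\Big\{\max_{1\le j<J}\binom j2\big(e^{\theta/j}-1\big),\ \frac{J(k-1)}{2}\big(e^{\theta/J}-1\big)\Big\}.
\]
Then under $k$-sPOT,
\[
\Pr[L_s(n)\ge\ell\mid S]\le\beta^{2J^2}e^{\Lambda+1-\theta\ell}.
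\]
\end{lemma}
\begin{proof}
We use the truncated loads of Section \ref{sub:trunc}. For $T\subset V_s$ with $1\le|T|\le J$, let
\[
\Phi_T=\beta^{|T|^2}\exp\big(\theta z_T/|T|\big),
\]
and let $\Phi$ be the sum of all these terms. We bound the expected increase of $\Phi$ in one step, given the past.

By Lemma \ref{lm:trunc}(c) with $q=e^{\theta/J}$, the expected increase of $\sum_{|T|=J}\Phi_T$ is at most $\Lambda/n$ times its current value.

Now let $|T|=j<J$. A user that raises $z_T$ multiplies $\Phi_T$ by $e^{\theta/j}$. By \eqref{eq:rates}, each pair in $V_s$ has probability at most $w/n$. So the pairs inside $T$ contribute at most $\Lambda\Phi_T/n$ to the expected increase of $\Phi_T$. By Lemma \ref{lm:trunc}(a), any other pair that can raise $z_T$ has the form $\{u,v\}$ with
\begin{equation}\label{eq:triple}
u\in T,\qquad v\in V_s\setminus T,\qquad z_u\le z_v,
\end{equation}
and it contributes at most $we^\theta\Phi_T/n$.

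For such a triple $(T,u,v)$, write $T^+=T\cup\{v\}$ and $T^-=T\setminus\{u\}$. When $j=1$, the terms involving $T^-$ below are to be omitted. Since $(j+1)^3+(j-1)^3=2j^3+6j$,
\begin{align*}
(j+1)\log\Phi_{T^+}+(j-1)\log\Phi_{T^-}&=(2j^3+6j)\log\beta+\theta(2z_T+z_v-z_u)\\
&\ge2j\log(\beta^3\Phi_T).
\end{align*}
The coefficients on the left sum to $2j$, so $\Phi_T\le\beta^{-3}(\Phi_{T^+}+\Phi_{T^-})$.

A given set occurs as $T^+$ or $T^-$ for at most $2K^2$ triples. The triples \eqref{eq:triple} therefore contribute at most $2K^2we^\theta\beta^{-3}\Phi/n$ in total. Since $w\le\pi\rho^2\le K$, this is at most $\Phi/n$.

Each step thus multiplies $\Phi$ by at most $1+(\Lambda+1)/n$ in conditional expectation. Initially $\Phi\le JK^J\beta^{J^2}\le\beta^{2J^2}$. If $L_s(n)\ge\ell$, then at time $n$ we have $\Phi\ge\Phi_{\{s\}}\ge e^{\theta\ell}$. Markov's inequality completes the proof.
\end{proof}

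\subsection{Candidate Sets of Fixed Size}

For $2\le j\le k$, put $\nu_j=\binom j2/\binom k2$, and define
\[
\gamma_k=\min_{2\le j\le k}\ j\log(1+4/\nu_j).
\]

\begin{lemma}\label{lm:gamma}
We have $\gamma_3=3\log5$, and $\gamma_k=2\log(2k^2-2k+1)$ for $k=2$ and all $k\ge4$.
\end{lemma}
\begin{proof}
The term $j=2$ equals $2\log(2k^2-2k+1)$. This settles $k=2$, and $k=3$ follows from $5^3<13^2$. For $k\ge4$ and $3\le j\le k$ we must show that $F_j(k(k-1))\ge0$, where
\[
F_j(x)=j\log\Big(1+\frac{4x}{j(j-1)}\Big)-2\log(1+2x).
\]
For $x\ge j(j-1)$ we have $xF_j'(x)\ge4j/5-2>0$. So it suffices to check $k=\max\{j,4\}$. For $j=3$ the inequality is $9^3\ge25^2$. For $j\ge4$ it is $5^j\ge(2j^2-2j+1)^2$. This is an equality at $j=4$, and from there on the right side grows by a factor of at most $(5/3)^2<5$ at each step.
\end{proof}

\begin{theorem}\label{th:fixed}
Fix $k\ge2$, and suppose $n$ users and $n$ servers are placed independently and uniformly on $\D$. There are $c,C>0$, depending only on $k$, such that under $k$-sPOT, with probability $1-O(e^{-b})$,
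\[
\frac{\log n}{\gamma_k}+c(\log n)^{1/3}\ \le\ \OPT\ \le\ M\ \le\ \frac{\log n}{\gamma_k}+C(\log n)^{1/3}.
\]
Moreover, $\E[M]=\log n/\gamma_k+\Theta((\log n)^{1/3})$.
\end{theorem}
\begin{proof}
For the lower bound, apply Lemma \ref{lm:lower} with a value of $j$ that attains $\gamma_k$. Any assignment must divide the users given by that lemma among $j$ servers.

For the upper bound, apply Lemma \ref{lm:potential} with $J=k$ and $\theta=\gamma_k$. By the definition of $\gamma_k$,
\[
\Lambda=\bar a_s\max_{2\le j\le k}\nu_j\big(e^{\gamma_k/j}-1\big)\le4\bar a_s.
\]
The factor $\beta^{2J^2}$ is at most a fixed power of $\log n$. Summing over $s$ and using \eqref{eq:areabar}, we get $\Pr[M\ge\ell\mid S]\le ne^{Cb-\gamma_k\ell}$ for good $S$ and $\ell\le\log n$. Take $\ell=\lceil(\log n+(C+1)b)/\gamma_k\rceil$ and use Lemma \ref{lm:area}. The statement about $\E[M]$ follows as in Theorem \ref{th:spot}.
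\end{proof}

\subsection{Growing Candidate Sets}

\begin{theorem}\label{th:grow}
Suppose $n$ users and $n$ servers are placed independently and uniformly on $\D$. Let $k=k(n)\to\infty$ with $k\le(\log n)^\alpha$ for a fixed $\alpha\ge1$, and put $\kappa=\min\{k,\log n\}$. Under $k$-sPOT,
\[
M\cdot\frac{2\log(k\kappa)}{\log n}\longrightarrow1\quad\text{in probability},
\]
and the same holds for $\OPT$.
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$. Note that $\log n/\log(k\kappa)\to\infty$ and that $\max\{k,\log n\}/k^2=\log n/(k\kappa)$.

\emph{Upper bound.} On $\G$ we have $\bar a_s\le\pi\rho^2$, so $w\le C\log n/(k\kappa)$ in Lemma \ref{lm:potential}. Take $\theta=2(1-\eta)\log(k\kappa)$ and $J=\lceil4(\alpha+1)\rceil$. Since $k\le\kappa^\alpha$, we have $e^{\theta/J}\le\kappa^{1/2}$. Hence
\[
\Lambda\le C\big((k\kappa)^{-\eta}+\kappa^{-1/2}\big)\log n=o(\log n),
\]
while $\beta^{2J^2}=n^{o(1)}$. With $\ell=\lceil(1+\eta)\log n/\theta\rceil$, a union bound over the servers gives $\Pr[M\ge\ell]\le n^{-\eta+o(1)}+n^{-2}$.

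\emph{Lower bound.} We use the Poisson model from the proof of Lemma \ref{lm:lower}. Define $r$ and $m$ by
\[
9\pi r^2=\frac\eta4\max\{k,\log n\},\qquad m=\Big\lfloor\frac{(1-\eta)\log n}{\log(k\kappa)}\Big\rfloor.
\]
Consider the event that $B(0,1)$ contains exactly two servers and $B(0,3r)$ contains at most $k-2$ others. Its probability is at least $cn^{-\eta/4}$. For $k<\log n$ this follows by requiring no other servers at all, and for $k\ge\log n$ it follows from Markov's inequality.

On this event, the two central servers are among the $k$ nearest for every point of $B(0,r)$, and their ranks are determined by the servers in $B(0,3r)$. The number of users in $B(0,r)$ that draw this pair is Poisson with mean $\mu=\pi r^2/\binom k2=\Theta(\log n/(k\kappa))$. Both $\mu$ and $m$ are $o(\log n)$, so this number is at least $m$ with probability at least
\[
e^{-\mu}\Big(\frac\mu m\Big)^m\ge e^{-\mu}\Big(\frac{c}{k\kappa}\Big)^m\ge n^{-1+\eta-o(1)}.
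\]
There are $n^{1-o(1)}$ disjoint discs of radius $3r$ in $\D$, and they give independent trials. All of them fail with probability at most $\exp(-n^{\eta/2})$, which still tends to zero after multiplication by $e^2n$. Thus $\OPT\ge m/2$ with probability tending to one.

Since $\OPT\le M$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Theorem \ref{th:fixed} proves Conjecture 1 of \cite{source} for uniform placement, and Theorem \ref{th:grow} shows that polylogarithmic candidate sets give no POT benefit either. For the choice $k=\log n$ studied in \cite{source}, the maximum load is asymptotic to $\log n/(4\log\log n)$. This is an asymptotic statement, and it does not contradict the good performance observed there for $n\le40000$.
\end{remark}

\section{Conclusion}\label{sec:con}

For $n$ users and $n$ servers placed uniformly in a square, we showed that the maximum load of sPOT is $\log n/(2\log5)+\Theta((\log n)^{1/3})$ with probability tending to one. We also showed that, again with probability tending to one, it equals the offline optimum for the two nearest servers. The large load is therefore caused by the restriction to these two servers, and a better rule for choosing between them would not reduce it. For $k$-sPOT we determined the leading term when $k$ is fixed or grows at most polylogarithmically.

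We have not determined a constant for the term of order $(\log n)^{1/3}$. We also do not know whether the exact equality $M=\OPT$ holds with probability tending to one for fixed $k\ge3$.

\end{document}
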